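\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{On the Sparsest Johnson-Lindenstrauss Matrix of a Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many non-zero entries does a Johnson-Lindenstrauss matrix need when it may be chosen for the data? We prove that for $\epsilon\leq 1/2$, any $n$ points of affine rank $r$ admit such a matrix with $O(\epsilon^{-2}\ln n)$ rows and $O(\epsilon^{-1}r\ln n)$ non-zero entries in total, whatever the ambient dimension and with no flatness condition. The number of rows can be brought within any fixed factor $1+\eta$ of the Gaussian bound. The construction hashes the coordinates along a Kadison-Singer partition. For small $\epsilon$, we then determine the worst-case number of non-zero entries up to constant factors in two regimes. At the usual target dimension $d\asymp\epsilon^{-2}\ln n$, it is $r\ln n/(\epsilon\ln(1/\epsilon))$ when $d^8\leq r\leq n^{1/\ln^3(1/\epsilon)}$. With no restriction on the rank, it is $(n/\epsilon)\big(1+\ln n/\ln(d/\ln n)\big)$ when $\epsilon\geq n^{-1/2}$ and $d\gtrsim\epsilon^{-2-\eta}\ln n$ for a fixed $\eta>0$.
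\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be distinct points of $\R^p$, with $n\geq2$, and let $\epsilon\in(0,1)$. A matrix $A$ with $d$ rows and $p$ columns is an \emph{$\epsilon$-quasi-isometry} for these points if
\begin{equation}\label{eq:JL}
\forall 1\leq i,j\leq n,\quad (1-\epsilon)\|x_i-x_j\|^2\leq\|Ax_i-Ax_j\|^2\leq(1+\epsilon)\|x_i-x_j\|^2\;.
\end{equation}
The lemma of \citet{JL84}, in the form of \citet[Theorem 1]{GP25}, provides such a matrix whenever
\begin{equation}\label{eq:dim}
d\geq\frac{8\ln n}{\epsilon^2-\epsilon^3}\;.
\end{equation}
This order of magnitude is optimal for $\epsilon\geq n^{-0.49}$ \citep{LN17}; see \citet{Jain26} for the remaining range. The cost of storing $A$ and of applying it is governed by another quantity, its number $\|A\|_0$ of non-zero entries.

Two ways of reducing this number have been studied in depth. The first one, which goes back to \citet{Ach03}, \citet{AC09} and \citet{Mat08}, erases the entries independently. \citet{GP25} show that keeping a proportion $1/s$ of them is enough, at a logarithmic cost in $d$, if every difference $x_i-x_j$ is spread over at least $s$ coordinates. They prove that this scale is a barrier for the Bernoulli-Rademacher ensemble, and they point out that their argument leaves open the existence of good deterministic sparse matrices. The second way is hashing \citep{CCF04,DKS10}. \citet{KN14} obtain $O(\epsilon^{-1}\ln n)$ non-zero entries per column for all data. This is optimal up to a factor $\ln(1/\epsilon)$ for the canonical basis \citep{NN13}, and this factor can be saved if $d$ is larger \citep{Coh16,Jag19} or if $p$ is much smaller than $n$ \citep{HKLNS24}.

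These constructions do not look at the data, and their cost grows with $p$. A matrix chosen for the data need not have this defect. Let $r\leq\min\{n-1,p\}$ be the \emph{rank} of the data, that is, the dimension of the span of the differences. Vectors of this span are determined by $r$ of their coordinates, so that a dense matrix with $r$ non-zero columns is enough. Hashing and this remark give, for $d\asymp\epsilon^{-2}\ln n$,
\begin{equation}\label{eq:known}
\|A\|_0\lesssim\min\left\{\frac{p\ln n}{\epsilon}\,,\;\frac{r\ln n}{\epsilon^2}\right\}\;.
\end{equation}
The two savings do not combine, because the selection of $r$ coordinates destroys the geometry that hashing is meant to preserve. One can instead keep $O(r/\epsilon^2)$ reweighted coordinates \citep{BSS12}, flatten them by duplication, and apply the bounds of \citet{FKL18} on feature hashing. This gives about $r/\epsilon^2+r\ln^2(n)/\epsilon$ entries, up to powers of $\ln(1/\epsilon)$ in the second term. We are not aware of a better bound that is free of $p$.

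This paper has two aims. The first is to obtain both savings of (\ref{eq:known}) at once. Theorem~\ref{thm:main} shows that for $\epsilon\leq1/2$, \emph{every} data set has a quasi-isometry with
\[\|A\|_0\lesssim\frac{r\ln n}{\epsilon}\;,\]
and that the constant $8$ of (\ref{eq:dim}) only needs to be replaced by a fixed larger number. Data in arbitrary position thus satisfy the bound that Kane and Nelson obtain for data lying in a coordinate subspace. Their construction hashes many identical copies of the input. Our observation is that the copies need not be identical. It is enough to cut the coordinates into groups, none of which carries much more than its share of the norm of any difference. The theorem of \citet{MSS15} provides such groups, with only $O(r)$ coordinates per group on average.

The second aim is to find the exact order of the worst case over all matrices. Theorem~\ref{thm:tradeoff} does so for data of any rank, when $n^{-1/2}\leq\epsilon\leq\epsilon_0$ and $d$ exceeds (\ref{eq:dim}) by a fixed power of $1/\epsilon$. Theorem~\ref{thm:lowrank} does so for $\epsilon\leq\epsilon_0$ at the dimension $d\asymp\epsilon^{-2}\ln n$, when $d^8\leq r\leq n^{1/\ln^3(1/\epsilon)}$. Here $\epsilon_0$ is an absolute constant. For data of full rank at the dimension $d\asymp\epsilon^{-2}\ln n$, our bounds differ by a factor $\ln(1/\epsilon)$. This is the gap between the results of \citet{KN14} and \citet{NN13}, and we do not close it.

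Section~\ref{sec:tools} presents the three ingredients: a bound on masked quadratic forms in Section~\ref{sec:chaos}, the hashing scheme in Section~\ref{sec:hash}, and a selection of coordinates in Section~\ref{sec:select}. Section~\ref{sec:results} states and discusses the theorems. The longer proofs are in Appendix~\ref{sec:proofs}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Masks, hashing and balanced partitions}\label{sec:tools}

\subsection{Chernoff's method for masked quadratic forms}\label{sec:chaos}
Let $B\geq1$ be an integer and $q=1/B$. As in \citet{GP25}, we consider variables $\xi_k=\zeta_kU_k$, where the masks $\zeta_k\sim\mathrm{Bern}(q)$ and the uniform signs $U_k$ are all independent. Put
\[\tau_B=\frac{\max\{4,\ln B\}}{192}\;,\qquad \sigma^2=\frac1{48\,\tau_B}\leq1\;.\]
Masking improves the sub-Gaussian constant: for all $x\in\R$,
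\[\E\big[e^{x\xi_k}\big]=1+q(\cosh x-1)\leq e^{\sigma^2x^2/2}\;.\]
This is clear if $\ln B\leq4$. Otherwise, for $|x|\geq\frac12\ln B$ the left-hand side is at most $e^{|x|}\leq e^{2x^2/\ln B}$, and for $|x|\leq\frac12\ln B$ we have $q(\cosh x-1)\leq qx^2e^{|x|}/2\leq x^2/\ln B$. Let $X_a=\sum_ka_k\xi_k$ with $\|a\|\leq1$, and let $G$ be an independent standard Gaussian variable. The Gaussian comparison used by \citet{GP25} gives
\begin{equation}\label{eq:gauss}
\E\big[e^{\lambda X_a^2}\big]=\E\big[e^{\sqrt{2\lambda}\,GX_a}\big]\leq\E\big[e^{\lambda\sigma^2G^2}\big]=\frac1{\sqrt{1-2\lambda\sigma^2}}\qquad\text{for }0\leq2\lambda\sigma^2<1\;.
\end{equation}
The barrier for independent masks comes from the diagonal part $\sum_ka_k^2\zeta_k$ of $X_a^2$, whose variance can be of order $q$. The off-diagonal part has variance at most $2q^2$, and its exponential moments behave accordingly.

\begin{proposition}\label{prop:chaos}
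Let $\|a\|\leq1$, $\|b\|\leq1$, $|t|\leq\tau_B$, and $Y=\sum_{k\neq l}a_kb_l\xi_k\xi_l$.
\begin{enumerate}
\item[(i)] If $a=b$, then $\E[e^{tY}]\leq\exp\big(q^2t^2e^{12|t|}\big)$.
\item[(ii)] If $|t|\geq1$ and $|t|\,\|b\|_\infty\leq1$, then $\E[e^{tY}]\leq\exp\big(Cq^2t^2\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\varphi(t)=\E[e^{tY}]$ satisfies
\begin{equation}\label{eq:deriv}
\varphi'(t)=q^2\sum_{k\neq l}a_kb_l\,\Psi_{kl}\;,\qquad\text{where }\Psi_{kl}=\E\big[U_kU_l\,e^{tY}\,\big|\,\zeta_k=\zeta_l=1\big]\;.
\end{equation}
Fix $k\neq l$, and let $X_a$, $X_b$ and $Y_0$ now denote the sums from which the indices $k$ and $l$ are removed. When $\zeta_k=\zeta_l=1$, we have $tY=tY_0+\alpha_kU_k+\alpha_lU_l+\gamma U_kU_l$, with
\[\alpha_j=t(a_jX_b+b_jX_a)\;,\qquad\gamma=t(a_kb_l+a_lb_k)\;.\]
The average of $U_kU_l\,e^{\alpha_kU_k+\alpha_lU_l+\gamma U_kU_l}$ over the two signs is
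\[\sinh\gamma\cosh\alpha_k\cosh\alpha_l+\cosh\gamma\sinh\alpha_k\sinh\alpha_l\;.\]
Therefore
\begin{equation}\label{eq:psi}
|\Psi_{kl}|\leq\E\Big[\big(|\gamma|+|\alpha_k\alpha_l|\big)\,e^{|tY_0|+|\alpha_k|+|\alpha_l|+|\gamma|}\Big]\;.
\end{equation}

(i) If $a=b$, then $|Y_0|\leq X_a^2+1$ and
\[|\gamma|+|\alpha_k\alpha_l|\leq2|ta_ka_l|\,e^{2|t|X_a^2}\;,\qquad|\alpha_k|+|\alpha_l|+|\gamma|\leq|t|(X_a^2+3)\;.\]
By (\ref{eq:gauss}) and the inequality $(1-x)^{-1/2}\leq e^x$ on $[0,1/2]$,
\[|\Psi_{kl}|\leq2|ta_ka_l|\,e^{4|t|}\,\E\big[e^{4|t|X_a^2}\big]\leq2|ta_ka_l|\,e^{12|t|}\;.\]
Hence $|\varphi'(t)|\leq2q^2|t|e^{12|t|}$, and we conclude by integration.

(ii) Changing the sign of $a$, we may assume that $t\geq1$. Put $w_j=(a_j^2+b_j^2)^{1/2}$, $W=X_a^2+X_b^2$ and $Z=\sum_{j\neq k,l}|a_jb_j|\zeta_j$. Then $|Y_0|\leq W/2+Z$ and $|\gamma|\leq2$. Moreover,
\begin{align*}
|\gamma|+|\alpha_k\alpha_l|&\leq tw_kw_l(1+tW)\leq tw_kw_l\,e^{tW}\;,\\
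|\alpha_k|+|\alpha_l|&\leq2t|X_b|+2|X_a|\leq2t|X_b|+1+tW\;.
\end{align*}
By (\ref{eq:psi}) and H\"older's inequality,
\[|\Psi_{kl}|\leq e^3tw_kw_l\Big(\E\big[e^{12tX_a^2}\big]\,\E\big[e^{12tX_b^2}\big]\,\E\big[e^{8t|X_b|}\big]\,\E\big[e^{4tZ}\big]\Big)^{1/4}\;.\]
The first two expectations are at most $\sqrt2$ by (\ref{eq:gauss}). Since $t|b_j|\leq1$, the other two are at most
\[2\prod_j\big(1+q(\cosh(8tb_j)-1)\big)\leq2e^{Cqt^2}\qquad\text{and}\qquad\prod_j\big(1+q(e^{4t|a_jb_j|}-1)\big)\leq e^{Cqt}\;.\]
Both are bounded, as $qt\leq qt^2\leq\tau_B^2/B\leq1$. Finally $\sum_{k,l}|a_kb_l|w_kw_l\leq2$, so that (\ref{eq:deriv}) gives $\varphi'(t)\leq Cq^2t$. By convexity, $\varphi(t)\leq1+t\varphi'(t)\leq1+Cq^2t^2$.
\end{proof}

\subsection{Application to hashing along a Kadison-Singer partition}\label{sec:hash}
We use the solution of the Kadison-Singer problem in the following form.

\begin{fact}[\citealp{MSS15}, Corollary 1.5]\label{fact:MSS}
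Let $v_1,\dots,v_M$ be vectors of a Euclidean space such that $\sum_kv_kv_k^T=\mathrm{Id}$ and $\|v_k\|^2\leq\beta$ for all $k$. For every integer $m\geq1$, there is a partition $G_1,\dots,G_m$ of $\{1,\dots,M\}$ such that $\big\|\sum_{k\in G_g}v_kv_k^T\big\|_{op}\leq\big(m^{-1/2}+\beta^{1/2}\big)^2$ for all $g$.
\end{fact}

Let $E$ be a subspace of $\R^N$ of dimension $r$. Fix integers $m,B\geq1$ and a number $\theta\in(0,1]$, and put $\Lambda=(1+\theta)^2$. The construction has three steps.

\medskip\noindent{\bf Splitting.}
The leverage score of coordinate $k$ is $\lambda_k=\|P_Ee_k\|^2$, where $P_E$ is the orthogonal projection on $E$. These scores sum to $r$. Replace coordinate $k$ by $n_k=\lceil m\lambda_k/\theta^2\rceil$ copies, each multiplied by $n_k^{-1/2}$. This defines a linear map $J:\R^N\to\R^M$, with
\begin{equation}\label{eq:M}
M\leq N+rm/\theta^2\;,
\end{equation}
which is an isometry from $E$ onto $F=J(E)$. The vectors $v_k=P_Fe_k$ satisfy $\|v_k\|^2\leq\theta^2/m$ and $\sum_kv_kv_k^T=\mathrm{Id}_F$, and $u_k=\langle u,v_k\rangle$ for all $u\in F$. Duplicating coordinates before hashing them is an idea of \citet{DKS10}.

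\medskip\noindent{\bf Grouping.}
Apply Fact~\ref{fact:MSS} to these vectors, and write $u^g$ for the restriction of $u$ to $G_g$. Then
\begin{equation}\label{eq:load}
\forall u\in F,\ \forall g,\qquad\|u^g\|^2\leq\frac\Lambda m\,\|u\|^2\;.
\end{equation}

\noindent{\bf Hashing.}
Give each group its own block of $B$ rows. Let $H$ be the $mB\times M$ matrix whose $k$-th column has a single non-zero entry, equal to a uniform sign $U_k$, in a uniformly chosen row of the block of its group. All these choices are independent.

\medskip
Each row of $J$ has a single non-zero entry, so that $\|HJ\|_0\leq M$. The error is measured by the symmetric bilinear form $Q(a,b)=\langle Ha,Hb\rangle-\langle a,b\rangle$.

\begin{proposition}\label{prop:hash}
Let $\delta>0$ and $0<t\leq\tau_B$.
\begin{enumerate}
\item[(i)] For every unit vector $u\in F$,
\[\P\big(|Q(u,u)|>\delta\big)\leq2\exp\left(-\frac m\Lambda\Big(t\delta-\frac{t^2e^{12t}}B\Big)\right)\;.\]
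\item[(ii)] If $\theta=1$ and $t\geq1$, then for all $a,b\in F$ with $\|a\|\leq3$, $\|b\|\leq1$ and $\|b\|_\infty\leq1/(t\sqrt m)$,
\[\P\big(|Q(a,b)|>\delta\big)\leq2\exp\left(-m\Big(\frac{t\delta}{12}-\frac{Ct^2}B\Big)\right)\;.\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T_i$ be the set of coordinates sent to row $i$. Each coordinate is used exactly once, so the diagonal terms cancel:
\[Q(a,b)=\sum_iY(T_i)\;,\qquad\text{where }Y(T)=\sum_{k,l\in T,\ k\neq l}a_kb_lU_kU_l\;.\]
Fix $\lambda\in\R$ and put $f(T)=\E_U[e^{\lambda Y(T)}]$. The sets $T_i$ are disjoint, so that $\E[e^{\lambda Q(a,b)}]=\E\big[\prod_if(T_i)\big]$. By Jensen's inequality, $f$ does not decrease when an element is added to $T$.

We now use the negative association of balls in bins \citep{DR98}, which is checked directly as follows. For one coordinate $k$ after the other, replace the choice of one row of its block by independent inclusions, with probability $q$, in each row of this block. Given the placement of the other coordinates, including $k$ in row $i$ multiplies $f(T_i)$ by some factor $1+\beta_i\geq1$. The replacement changes $1+q\sum_i\beta_i$ into $\prod_i(1+q\beta_i)$, and hence does not decrease the expectation. Once all coordinates are treated, the rows are independent and
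\[\E\big[e^{\lambda Q(a,b)}\big]\leq\prod_{g=1}^m\E\Big[\exp\Big(\lambda\sum_{k\neq l}a^g_kb^g_l\xi_k\xi_l\Big)\Big]^B\;.\]

For (i), take $\lambda=\pm tm/\Lambda$. For each $g$ with $u^g\neq0$, apply Proposition~\ref{prop:chaos}(i) to $u^g/\|u^g\|$ with the parameter $t_g=\lambda\|u^g\|^2$. By (\ref{eq:load}) we have $|t_g|\leq t$, and therefore $\sum_gt_g^2\leq t|\lambda|=t^2m/\Lambda$. Thus $\ln\E[e^{\lambda Q(u,u)}]\leq mt^2e^{12t}/(\Lambda B)$.

For (ii), take $\lambda=\pm tm/12$ and apply Proposition~\ref{prop:chaos}(ii) to $\sqrt m\,a^g/6$ and $\sqrt m\,b^g/2$. These vectors have norm at most $1$ by (\ref{eq:load}). Thus $\ln\E[e^{\lambda Q(a,b)}]\leq Cmt^2/B$. Markov's inequality concludes in both cases.
\end{proof}

Tail bounds of this type are known when the $u^g$ are identical copies of one vector \citep{KN14,Coh16,Jag19}. That choice requires $M=Nm$, to be compared with (\ref{eq:M}).

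\subsection{How many coordinates have to be read?}\label{sec:select}
It remains to control the term $N$ in (\ref{eq:M}). Preserving all the norms in the span of the data takes $O(r/\epsilon^2)$ reweighted coordinates \citep{BSS12}; see \citet{NR10} for the use of this result on finite metrics. That is too many for our purpose. We only need the pairwise distances, which are cheaper.

\begin{proposition}\label{prop:select}
For all $n$ points of rank at most $r$ and every $\delta\in(0,1)$, there is a diagonal $\delta$-quasi-isometry $D$ such that
\[\|D\|_0\leq\frac C\delta\,\min\big\{n,\ r\sqrt{\ln n}\big\}\;.\]
\end{proposition}

The proof, in Appendix~\ref{app:select}, follows the approach to sparsification by partial coloring of \citet{RR20}. A similar passage from $\epsilon^{-2}$ to $\epsilon^{-1}$, with additional factors depending on $n$, is known for graph Laplacians evaluated at fixed vectors \citep{CGPSSW18,LWZ25}.

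\section{Very sparse data-dependent projections}\label{sec:results}

\subsection{Sparsity at the Gaussian dimension}
Our matrices have the form $A=HJD$. The factor $D$ keeps $N$ coordinates, and the construction of Section~\ref{sec:hash} is applied to the span $E\subset\R^N$ of the vectors $D(x_i-x_j)$. Taking $B\asymp1/\epsilon$ and $m\asymp\epsilon^{-1}\ln n$ leads to the following result.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n\in\R^p$ have rank $r$, and let $\epsilon\in(0,1/2]$ and $\eta\in(0,1]$. For every
\[d\geq\frac{(8+\eta)\ln n}{\epsilon^2-\epsilon^3}\;,\]
there is an $\epsilon$-quasi-isometry $A$ with $d$ rows such that
\[\|A\|_0\leq\frac C{\eta^3}\,\frac{r\ln n}\epsilon\;.\]
\end{theorem}

This is an existence statement, and we make no claim on the time needed to find $A$. The original proof of Fact~\ref{fact:MSS} is not efficient; see \citet{JSS26} for recent algorithms for Kadison-Singer partitions.

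\subsection{About the rank and the effective sparsity}
\citet{GP25} measure the flatness of the data by the effective sparsity
\[s=\min_{i\neq j}\frac{\|x_i-x_j\|^2}{\|x_i-x_j\|_\infty^2}\;,\]
and their matrices have density $1/s$. For fixed $\eta$, the matrix of Theorem~\ref{thm:main} has density $O(\epsilon r/p)$. The two results are complementary: ours is the sparser one when $s$ is small compared with $p/(\epsilon r)$, and theirs when the data are much flatter than that. A single pair of points differing in one coordinate forces $s=1$, whereas it adds at most $2$ to the rank.

When $p$ is unrestricted, a lower bound on $s$ does not change the worst case. Indeed, let $J_s$ replace every coordinate by $s$ copies multiplied by $s^{-1/2}$. The points $J_sx_i$ have effective sparsity at least $s$. If $A$ is a quasi-isometry for them, then $AJ_s$ is one for the $x_i$, and $\|AJ_s\|_0\leq\|A\|_0$. The lower bounds below therefore also hold for data of arbitrarily large effective sparsity.

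\subsection{The limit to the sparsity over all matrices}
Let $S(n,r,d,\epsilon)$ be the least integer $S$ such that every set of at most $n$ points of rank at most $r$, in any ambient dimension, has an $\epsilon$-quasi-isometry with $d$ rows and at most $S$ non-zero entries. We first put no restriction on the rank.

\begin{theorem}\label{thm:tradeoff}
There are absolute constants $C_0$ and $\epsilon_0>0$ with the following property. If $\epsilon\in(0,1/2]$ and $d\geq C_0\,\epsilon^{-2}\ln n$, then
\[S(n,n,d,\epsilon)\leq C\,\frac n\epsilon\left(1+\frac{\ln n}{\ln(\epsilon^2d/\ln n)}\right)\;.\]
If moreover $n^{-1/2}\leq\epsilon\leq\epsilon_0$, then
\[S(n,n,d,\epsilon)\geq c\,\frac n\epsilon\left(1+\frac{\ln n}{\ln(d/\ln n)}\right)\;.\]
\end{theorem}

If $d\geq C_0\,\epsilon^{-2-\eta}\ln n$ with $\eta\in(0,1]$, then $\ln(d/\ln n)\leq(1+2/\eta)\ln(\epsilon^2d/\ln n)$, and the two bounds agree within a factor $C/\eta$. The second term of the lower bound comes from \citet{NN13} and is witnessed by the canonical basis. The first term holds however large $d$ is. It needs other data, since the identity matrix embeds the canonical basis with only $n$ entries.

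At the dimension $d=\lceil C_0\,\epsilon^{-2}\ln n\rceil$, Theorem~\ref{thm:tradeoff} shows that Theorem~\ref{thm:main} is optimal up to a factor $\ln(1/\epsilon)$. The next result removes this factor when the rank is at most a small power of $n$.

\begin{theorem}\label{thm:lowrank}
There are absolute constants $C_1$ and $\epsilon_0>0$ with the following property. If $0<\epsilon\leq\epsilon_0$,
\[C_1\,\epsilon^{-2}\ln n\leq d\leq\epsilon^{-3}\ln n\qquad\text{and}\qquad d^8\leq r\leq n^{1/\ln^3(1/\epsilon)}\;,\]
then
\[c\,\frac{r\ln n}{\epsilon\ln(1/\epsilon)}\leq S(n,r,d,\epsilon)\leq C\,\frac{r\ln n}{\epsilon\ln(1/\epsilon)}\;.\]
\end{theorem}

For data lying in a coordinate subspace, bounds of this order were obtained by \citet{HKLNS24}, who treat the few heavy coordinates of a vector separately from the others. The new part of Theorem~\ref{thm:lowrank} is the upper bound for data in arbitrary position. We adapt their idea by taking the heavy part in the span of a few vectors $v_k$. Both parts then stay in $F$, where (\ref{eq:load}) applies.

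\appendix
\section{Proofs of Proposition~\ref{prop:select} and Theorems~\ref{thm:main}, \ref{thm:tradeoff} and \ref{thm:lowrank}}\label{sec:proofs}
Zero rows may always be appended to a matrix, so it is enough to use at most $d$ rows.

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}
We use the partial coloring theorem of Lovett and Meka, in the form obtained by compactness when its boundary tolerance tends to zero.

\begin{fact}[\citealp{LM15}]\label{fact:LM}
Let $I$ be a finite set. Let finitely many vectors $z_j\in\R^I$ and thresholds $c_j\geq0$ satisfy $\sum_je^{-c_j^2/16}\leq|I|/16$. There is $\chi\in[-1,1]^I$, with at least $|I|/2$ entries equal to $\pm1$, such that $|\langle\chi,z_j\rangle|\leq c_j\|z_j\|$ for all $j$.
\end{fact}

Let $\Gamma$ denote either $r\sqrt{\ln n}$ or $n$. We prove the following reduction step: if the points lie in $\R^N$ with $N\geq2000\,\Gamma$, there is $\chi\in[-1,1]^N$, with at least $N/8$ entries equal to $-1$, such that
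\begin{equation}\label{eq:step}
\forall i,j,\qquad\Big|\sum_k\chi_k(x_{ik}-x_{jk})^2\Big|\leq\frac{C\,\Gamma}N\,\|x_i-x_j\|^2\;.
\end{equation}
This implies the proposition. Multiplying coordinate $k$ by $\sqrt{1+\chi_k}$ leaves at most $7N/8$ coordinates and does not increase the rank. Repeat this as long as more than $C_*\Gamma/\delta$ coordinates remain, where $C_*$ is a large constant. The relative errors have sum at most $8C\delta/C_*\leq\delta/2$. Each squared distance is therefore multiplied by a number in $[1-\delta/2,\,e^{\delta/2}]\subset[1-\delta,1+\delta]$.

In both cases we apply Fact~\ref{fact:LM} on a set $I$ of at least $N/2$ coordinates, extend $\chi$ by zero, and change its sign if necessary. We write $a\odot b=(a_kb_k)_{k\in I}$ and $a^{\odot2}=a\odot a$.

\medskip\noindent{\bf Case $\Gamma=r\sqrt{\ln n}$.}
Let $E$ be the span of the differences, $v_k=P_Ee_k$ and $I=\{k:\|v_k\|^2\leq2r/N\}$. Then $|I|\geq N/2$. Consider the linear map $\Phi:\chi\mapsto\sum_{k\in I}\chi_kv_kv_k^T$, with values in matrices equipped with the Frobenius norm. Its squared singular values sum to $\sum_{k\in I}\|v_k\|^4\leq2r^2/N$. Hence at most $N/72$ singular values exceed $12r/N$. Let $\Pi$ be the projection of $\R^I$ on the orthogonal complement of the corresponding right singular vectors. For a unit vector $u\in E$ we have $u^{\odot2}=\Phi^*(uu^T)$, so that $\|\Pi u^{\odot2}\|\leq12r/N$.

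Give the threshold $0$ to these singular vectors, and the threshold $\sqrt{32\ln n}$ to the vectors $\Pi u^{\odot2}$, where $u$ runs over the normalized differences. The sum in Fact~\ref{fact:LM} is at most $N/72+1\leq N/32$. We get $\chi=\Pi\chi$, and $|\langle\chi,u^{\odot2}\rangle|\leq12r\sqrt{32\ln n}/N$, which is (\ref{eq:step}).

\medskip\noindent{\bf Case $\Gamma=n$.}
Put $K=N/n$ and $h_\ell=16^\ell\lfloor K/1000\rfloor\geq2$. Call \emph{levels} the integers $\ell\geq0$ such that $h_\ell\leq n$. At each level we build a density net, as in \citet{CDG06}. Let $R_i^\ell>0$ be the least radius such that the closed ball around $x_i$ contains at least $h_\ell$ data points. Scan the points by increasing radius, and keep a point as a \emph{center} if its ball shares no data point with the balls already kept. There are at most $n/h_\ell$ centers, and each $x_i$ can be written as a center plus a vector $y_i^\ell$ with $\|y_i^\ell\|\leq2R_i^\ell$.

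Let $V_\ell$ be the linear span of the centers of level $\ell$ and, if it exists, of level $\ell+1$. Define
\[\lambda_k^\ell=\|P_{V_\ell}e_k\|^2\;,\qquad\mu_k^\ell=\sum_i\Big(\frac{y_{ik}^\ell}{R_i^\ell}\Big)^2\;,\qquad I=\Big\{k:\ \sum_\ell2^{-\ell}\big(h_\ell\lambda_k^\ell+\mu_k^\ell\big)\leq\frac{24}K\Big\}\;.\]
As $\sum_kh_\ell\lambda_k^\ell\leq2n$ and $\sum_k\mu_k^\ell\leq4n$, Markov's inequality gives $|I|\geq N/2$. For $k\in I$ we have $\lambda_k^\ell\leq C\,8^{-\ell}K^{-2}$. Since $z_k^2\leq\lambda_k^\ell\|z\|^2$ for $z\in V_\ell$,
\begin{equation}\label{eq:flat}
\forall z\in V_\ell,\ \forall a\in\R^N,\qquad\|z\odot a\|\leq\frac{C\,2^{-\ell}}K\,\|z\|\,\|a\|\;.
\end{equation}
Furthermore,
\begin{equation}\label{eq:overlap}
\sum_{i,j}\frac{\|y_i^\ell\odot y_j^\ell\|^2}{(R_i^\ell R_j^\ell)^2}=\sum_{k\in I}(\mu_k^\ell)^2\leq\frac{96\cdot2^\ell N}{K^2}\;.
\end{equation}

Say that a pair $\{i,j\}$ is \emph{good at $\ell$} if $\ell$ is a level and
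\[\|x_i-x_j\|\geq\max\{R_i^\ell,R_j^\ell\}\qquad\text{and}\qquad\|y_i^\ell\odot y_j^\ell\|\leq\frac{400\cdot2^{-\ell}}K\,R_i^\ell R_j^\ell\;.\]
The first condition fails for at most $nh_\ell\leq16^\ell N/1000$ pairs. By (\ref{eq:overlap}), the second one fails for at most $8^\ell N/1000$ pairs. So at most $16^\ell N/500$ pairs are not good at $\ell$. This is also true when $\ell$ is not a level, since then $n^2<nh_\ell$. In particular, at most $N/500$ pairs are never good. Attach each other pair to the largest $\ell$ at which it is good. At most $16^{\ell+1}N/500$ pairs are attached to $\ell$.

If $\{i,j\}$ is attached to $\ell$, then $x_i-x_j=y_i^\ell-y_j^\ell+z$ with $z\in V_\ell$, and these three vectors have norm at most $5\|x_i-x_j\|$. By (\ref{eq:flat}), the vector
\[\Omega_{ij}=(x_i-x_j)^{\odot2}-(y_i^\ell)^{\odot2}-(y_j^\ell)^{\odot2}=-2\,y_i^\ell\odot y_j^\ell+z\odot(z+2y_i^\ell-2y_j^\ell)\]
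has norm at most $C\,2^{-\ell}\|x_i-x_j\|^2/K$. Likewise, if $\ell+1$ is a level, then $y_i^{\ell+1}-y_i^\ell\in V_\ell$, and
\[\Delta_i^\ell=(y_i^{\ell+1})^{\odot2}-(y_i^\ell)^{\odot2}=(y_i^{\ell+1}-y_i^\ell)\odot(y_i^{\ell+1}+y_i^\ell)\]
has norm at most $C\,2^{-\ell}(R_i^{\ell+1})^2/K$.

Give the threshold $0$ to the vectors $(y_i^0)^{\odot2}$, if $0$ is a level, and to the vectors $(x_i-x_j)^{\odot2}$ of the pairs that are never good. Give the threshold $12\sqrt{\ell+1}$ to the $\Delta_i^\ell$ and to the $\Omega_{ij}$ attached to $\ell$; there are at most $16^\ell N$ of them. The sum in Fact~\ref{fact:LM} is at most
\[n+\frac N{500}+N\sum_{\ell\geq0}16^\ell e^{-9(\ell+1)}\leq\frac N{32}\;.\]
The resulting $\chi$ makes no error on the pairs that are never good. For a pair attached to $\ell$, we have $R_i^{\ell'},R_j^{\ell'}\leq\|x_i-x_j\|$ for all $\ell'\leq\ell$, and hence
\[\big|\langle\chi,(x_i-x_j)^{\odot2}\rangle\big|=\Big|\Big\langle\chi,\ \Omega_{ij}+\sum_{\ell'<\ell}(\Delta_i^{\ell'}+\Delta_j^{\ell'})\Big\rangle\Big|\leq\frac CK\,\|x_i-x_j\|^2\sum_{\ell'\geq0}2^{-\ell'}\sqrt{\ell'+1}\;.\]
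This proves (\ref{eq:step}).

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\theta=\eta/200$.

\medskip\noindent{\bf Case $\epsilon>\theta$.}
By (\ref{eq:dim}), there is a quasi-isometry with $\lceil8\ln n/(\epsilon^2-\epsilon^3)\rceil\leq17\epsilon^{-2}\ln n$ rows. On the span of the differences, it coincides with a matrix that has only $r$ non-zero columns. This matrix has at most $17r\ln n/(\theta\epsilon)$ non-zero entries.

\medskip\noindent{\bf Case $\epsilon\leq\theta$.}
Take $D$ from Proposition~\ref{prop:select} with tolerance $\theta\epsilon$, so that $N\leq Cr\sqrt{\ln n}/(\theta\epsilon)$. Put
\[d_0=\Big\lceil\frac{(8+\eta)\ln n}{\epsilon^2}\Big\rceil\leq d\;,\quad B=\Big\lceil\frac\theta\epsilon\Big\rceil\;,\quad m=\Big\lfloor\frac{d_0}B\Big\rfloor\;,\quad\delta=(1-2\theta)\epsilon\;,\quad t=\frac{\delta B}2\;.\]
Then $B\leq2\theta/\epsilon\leq\theta d_0$, so that $(1-\theta)d_0\leq mB\leq d_0$ and $t\leq\theta\leq\tau_B$. The exponent in Proposition~\ref{prop:hash}(i) is
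\[\frac{mB\delta^2}{4\Lambda}\big(2-e^{12t}\big)\geq\frac{d_0\epsilon^2}4\cdot\frac{(1-\theta)(1-2\theta)^2(1-13\theta)}{(1+\theta)^2}\geq\frac{(8+\eta)(1-20\theta)}4\,\ln n\geq2\ln n\;.\]
There are fewer than $n^2/2$ pairs. By the union bound, some realization of $HJ$ is a $\delta$-quasi-isometry for the points $Dx_i$. Since $(1+\theta\epsilon)(1+\delta)\leq1+\epsilon$ and $(1-\theta\epsilon)(1-\delta)\geq1-\epsilon$, the matrix $A=HJD$ satisfies (\ref{eq:JL}). Finally $m\leq10\ln n/(\theta\epsilon)$, and (\ref{eq:M}) gives
\[\|A\|_0\leq N+\frac{rm}{\theta^2}\leq\frac{Cr\ln n}{\theta^3\epsilon}\;.\]

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\noindent{\bf The upper bound}

\medskip
Take $D$ from Proposition~\ref{prop:select} with tolerance $\delta=\epsilon/3$, so that $N\leq Cn/\epsilon$. Let $\rho=\epsilon^2d/\ln n\geq C_0$, and choose
\[\theta=1\;,\qquad B=\Big\lceil\frac{\sqrt\rho}\epsilon\Big\rceil\;,\qquad t=\frac{\ln\rho}{384}\leq\tau_B\;,\qquad m=\Big\lceil\frac{48\ln n}{t\epsilon}\Big\rceil\;.\]
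We have $mB\leq C\sqrt\rho\,\epsilon^{-2}\ln n\leq d$ if $C_0$ is large enough. Also $te^{12t}/B\leq\epsilon\,t\rho^{-15/32}\leq\epsilon/6$. The exponent in Proposition~\ref{prop:hash}(i) is therefore at least $mt\epsilon/24\geq2\ln n$. By the union bound, some realization of $HJ$ is a $\delta$-quasi-isometry for the points $Dx_i$. Then $A=HJD$ satisfies (\ref{eq:JL}), and
\[\|A\|_0\leq N+nm\leq C\,\frac n\epsilon\Big(1+\frac{\ln n}{\ln\rho}\Big)\;.\]

\noindent{\bf The lower bound}

\medskip
Write $S=S(n,n,d,\epsilon)$, and note that $n\geq\epsilon_0^{-2}$ is large. We first show that $S\geq cn/\epsilon$ for every $d$. We may assume that $2S\leq n^2$.

Put $K=\lfloor1/(10\epsilon)\rfloor\geq2$ and $h=\lfloor(n-1)/(2K)\rfloor\geq n/(4K)\geq2.5\sqrt n$. Consider bipartite graphs in which each side consists of $K$ blocks of $h$ vertices, and each left block is joined to each right block by a perfect matching. There are $(h!)^{K^2}$ such graphs, and all are $K$-regular. To such a graph we associate the data formed by the origin and, for each vertex $i$, the indicator vector $x_i$ of the edges containing $i$. Then $\|x_i\|^2=K$, and for $i\neq j$ the product $\langle x_i,x_j\rangle$ is $1$ if $i$ and $j$ are adjacent, and $0$ otherwise.

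Let $A$ be a quasi-isometry for these data with $\|A\|_0\leq S$, and let $y_i=Ax_i$. By polarization,
\[|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle|\leq2\epsilon K\leq1/5\;.\]
Each column of $A$ contributes to two of the $y_i$. The matrix with columns $y_i$ thus has at most $2S$ non-zero entries, and at most $n^2$ rows once its zero rows are deleted. Round its entries towards zero to multiples of $n^{-3}$. As $\|y_i\|\leq\sqrt{2K}$, the inner products move by at most $2\sqrt{2K}\,n^{-2}\leq1/5$. The rounded matrix therefore determines the graph.

This matrix is described by $2S$ triples made of a row, a column and a value, with at most $n^2\cdot n\cdot n^4$ possibilities for each triple. Hence
\[14\,S\ln n\geq K^2\ln(h!)\geq K^2h\ln(h/e)\geq\frac{Kn}{12}\,\ln n\;,\]
and $S\geq cn/\epsilon$. If $d>\sqrt n$, this is the announced bound, because $\ln n/\ln(d/\ln n)\leq4$. For smaller $d$ we use the following result.

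\begin{fact}[\citealp{NN13}, Theorem 10 of the arXiv version]\label{fact:NN}
There are absolute constants $c,\beta_0>0$ such that the following holds whenever $\nu^{-1/2}<\beta<\beta_0$ and $d\leq c\,\nu/\ln(1/\beta)$. If $\nu$ unit vectors of $\R^d$ have at most $\kappa$ non-zero entries each, and pairwise inner products at most $\beta$ in absolute value, then $\kappa\geq c\,\beta^{-1}\ln\nu/\ln(d/\ln\nu)$.
\end{fact}

Let $d\leq\sqrt n$, which forces $\epsilon\geq n^{-1/4}$. Let $A$ be a quasi-isometry for $0,e_1,\dots,e_{n-1}$ with $\|A\|_0\leq S$. By polarization, its normalized columns have inner products at most $4\epsilon$ in absolute value. At least half of them have at most $2S/(n-1)$ non-zero entries. Fact~\ref{fact:NN} gives $S\geq cn\ln n/(\epsilon\ln(d/\ln n))$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:lowrank}}

\noindent{\bf The upper bound}

\medskip
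Take $D$ from Proposition~\ref{prop:select} with tolerance $\epsilon/3$, so that $N\leq Cr\sqrt{\ln n}/\epsilon$. With a large absolute constant $C_2$, choose
\[\theta=1\;,\quad\delta=\frac\epsilon{27}\;,\quad t=\frac{\ln(1/\epsilon)}{192}\;,\quad T=\lceil t^2\rceil\;,\quad B=\Big\lceil\frac{C_2t}\epsilon\Big\rceil\;,\quad m=\Big\lceil\frac{C_2\ln n}{t\epsilon}\Big\rceil\;.\]
If $\epsilon_0$ is small enough, then $1\leq t\leq\tau_B$. The assumption on $r$ gives $t^3\leq t^3\ln r\leq\ln n$. It follows that $mB\leq4C_2^2\epsilon^{-2}\ln n$ and
\[M\leq N+rm\leq\frac{C\,C_2\,r\ln n}{t\epsilon}\;.\]
This is the announced number of entries. If $C_1$ is large enough, then $mB\leq d$ and $M\leq rd\leq r^2$. It remains to show that, with positive probability, $|Q(u,u)|\leq\epsilon/3$ for all the normalized differences $u\in F$ of the points $JDx_i$.

We first decompose each such $u$, independently of $H$. Start from $b=u$. As long as some coordinate satisfies $|b_k|>1/(t\sqrt m)$, subtract from $b$ its orthogonal projection on $v_k$. Since $b_k=\langle b,v_k\rangle$ and $\|v_k\|^2\leq1/m$, each step decreases $\|b\|^2$ by more than $t^{-2}$. After at most $T$ steps we obtain
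\[u=w+b\;,\qquad b\in F\;,\quad\|b\|\leq1\;,\quad\|b\|_\infty\leq\frac1{t\sqrt m}\;,\quad\|w\|\leq2\;,\]
where $w$ lies in the span of at most $T$ of the vectors $v_k$. By symmetry of $Q$,
\[Q(u,u)=Q(w,w)+Q(u+w,b)\;.\]

Proposition~\ref{prop:hash}(ii) applies to the last term. If $C_2$ is large, this term exceeds $\delta$ in absolute value with probability at most $2e^{-mt\delta/24}\leq n^{-2}$. The probability that this happens for some pair is less than $1/2$.

For the first term, take a $1/4$-net with at most $9^T$ points in the unit sphere of each of the at most $M^T$ possible spans. Apply Proposition~\ref{prop:hash}(i) with the parameter $1/48$ in place of $t$. As $B\geq1/\delta$, a given net point $z$ satisfies $|Q(z,z)|>\delta$ with probability at most $2e^{-m\delta/384}$. Now
\[T\ln(9M)\leq6t^2\ln r\leq\frac{6\ln n}t\;,\qquad m\delta\geq\frac{C_2\ln n}{27\,t}\;,\qquad\frac{\ln n}t\geq1\;.\]
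If $C_2$ is large, the probability that some net point fails is thus less than $1/2$. The supremum of the absolute value of a quadratic form on a unit sphere is at most twice its maximum on a $1/4$-net. So if no net point fails, then $|Q(w,w)|\leq8\delta$ for all pairs. Outside both failure events, $|Q(u,u)|\leq9\delta=\epsilon/3$ for all pairs, and $A=HJD$ satisfies (\ref{eq:JL}).

\medskip\noindent{\bf The lower bound}

\medskip
We use a pigeonhole argument in the manner of \citet{NN13} and \citet{HKLNS24}. Let $s=\lfloor\ln n/\ln r\rfloor$, so that $2\leq s\leq d$. The data are the vectors of $\{0,1\}^r$ with exactly $0$, $1$ or $s$ non-zero entries; there are at most $r^s\leq n$ of them. Let $A$ be a quasi-isometry with $d$ rows and with columns $A_1,\dots,A_r$. Then $1-\epsilon\leq\|A_j\|^2\leq1+\epsilon$. Put
\[\kappa=\Big\lceil\max\Big\{\ln n,\ \frac{2\|A\|_0}r\Big\}\Big\rceil\;,\qquad h=\Big\lfloor\frac{\ln r}{16\ln(1/\epsilon)}\Big\rfloor\;.\]
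Since $\epsilon^{-16}\leq r\leq n$, we have $1\leq h\leq\kappa$. We may assume that $\kappa\leq d$, as otherwise $\|A\|_0\geq rd/2$.

At least $r/2$ columns are supported in a set of $\kappa$ rows. For such a column, let $L$ be a uniform subset of size $h$ of these rows, and let $A_{L,j}$ be the restriction of $A_j$ to $L$. The variable $\|A_{L,j}\|^2$ is at most $3/2$, and its mean is at least $h/(2\kappa)$. It is therefore at least $h/(4\kappa)$ with probability at least $h/(6\kappa)\geq1/(6d)$. By double counting, some set $L$ of $h$ rows satisfies $\|A_{L,j}\|^2\geq h/(4\kappa)$ for at least
\[\frac r{12d}\binom\kappa h\Big/\binom dh\geq\frac r{12d}\Big(\frac\kappa{ed}\Big)^h\]
columns. The unit sphere of $\R^L$ has a $1$-net with at most $3^h$ points, and two unit vectors at distance at most $1$ have inner product at least $1/2$. Since $3ed/\kappa\leq\epsilon^{-4}$, we obtain a unit vector $z$ and a set $\mathcal C$ of columns such that
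\[\forall j\in\mathcal C,\quad\langle A_j,z\rangle\geq\frac14\sqrt{\frac h\kappa}\;,\qquad\text{and}\qquad|\mathcal C|\geq\frac{r\,\epsilon^{4h}}{12d}\geq\frac{r^{3/4}}{12d}\geq64d\;.\]
The mean of these columns has squared norm at least $h/(16\kappa)$. The average $\gamma$ of the inner products between distinct columns of $\mathcal C$ thus satisfies
\[\gamma\geq\frac h{16\kappa}-\frac2{|\mathcal C|}\geq\frac h{32\kappa}\;.\]
Let $x$ be the indicator vector of a uniform subset of size $s$ of $\mathcal C$. It is a data point, so that
\[(1+\epsilon)s\geq\E\|Ax\|^2\geq(1-\epsilon)s+s(s-1)\gamma\;.\]
Hence $\kappa\geq(s-1)h/(64\epsilon)\geq c\ln n/(\epsilon\ln(1/\epsilon))$. If $\epsilon_0$ is small enough, this exceeds $\lceil\ln n\rceil$. Therefore $\kappa=\lceil2\|A\|_0/r\rceil$, which gives the lower bound.

\end{document}
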